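\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{A Short Proof of the\\ Statistical Curse of the Second Half Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boats of equal strength run independent races without ties and are ordered by the sums of their ranks. Desbois, Ouvry and Polychronakos found the distribution of the final rank attached to a fixed rescaled score when the number of races tends to infinity. Using a complex saddle point approximation, they found that it becomes gaussian when the number of boats then tends to infinity. We give a short and complete proof of these results, including the asymptotics of the individual probabilities and of the variance. The rank distribution is exactly a binomial probability times the density at the origin of a sum of independent real variables, so its limit is a product of two gaussians. We also derive the exact distribution for two races by one double counting.
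\end{abstract}

\section{Introduction}

A regatta is decided by adding up the ranks of each boat over all the races. When the races are many, these totals crowd around their middle value, and a crew whose total is a little worse than the middle finishes far down the fleet. Desbois, Ouvry and Polychronakos \cite{DOP} named this effect the ``Statistical Curse of the Second Half Rank''. Their main result concerns equally strong boats and independent races, in the limit of many races followed by that of many boats. Among $n$ boats, a fixed rescaled score $x$ then has a gaussian final rank, centered at $n\N(x)$ and with variance $n\phi(x)$. Here $\N$ is the standard normal distribution function and
\be\label{koll}
\phi(x)=\N(x)\N(-x)-\frac{e^{-x^2}}{2\pi}
\ee
is what they call the Kollines function. Their derivation, reviewed in \cite{Ouvry}, is a saddle point approximation of a complex integral, without error estimates.

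For $x=0$ the many-race problem coincides with Youden's demon problem, which asks how many normal observations lie below their sample mean. Its limiting law is due to David \cite{David}; Chan, Kalai, Narayanan, Ter-Saakov and White \cite{Chan} give a recent proof by the second moment method. For general $x$, convergence in law belongs to the theory of empirical distributions with estimated parameters \cite{Durbin} and to that of conditioned sums \cite{Holst}. The result of \cite{DOP} says more than convergence in law, since it gives the probability of each rank and the variance.

We prove all of it by factoring a binomial probability out of the rank distribution. What remains is the density of a sum of independent variables, to which the Central Limit Theorem applies. The tools are classical: the factorization is an instance of Bayes' rule for a conditioned sum, and the passage to densities is the usual Fourier argument for Gnedenko's local theorem \cite[Vol.~2, XV.5]{Feller}, which we give in full. No result of \cite{DOP} is assumed. As a complement we derive the formula of \cite{DOP} for two races.

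\section{Basic setup}

There are $n\ge2$ boats ($n_b$ in \cite{DOP}) and $n_r$ races. The results of the races are independent uniform permutations of $\{1,\dots,n\}$, and the score $S_i$ of boat $i$ is the sum of its $n_r$ ranks. As in \cite{DOP}, a virtual boat with a prescribed score $n_t$ is given the final rank
\be
m=1+\#\{i:S_i<n_t\}.
\ee
We rescale all scores in the same way:
\be
\bar S_i=\frac{S_i-n_r(n+1)/2}{\sqrt{n_r\,n(n+1)/12}},\qquad
\bar n_t=\frac{n_t-n_r(n+1)/2}{\sqrt{n_r\,n(n+1)/12}}.
\ee
Throughout, $x$ is a fixed real number, the limit of $\bar n_t$, and
\be
g(y)=\frac{e^{-y^2/2}}{\sqrt{2\pi}},\qquad p=\N(x),\qquad q=1-p,\qquad
\phi=\phi(x)=pq-g(x)^2.
\ee
The positive constants $c$ and $C$ depend only on $x$.

\section{The limit of many races}

We use the ordinary Central Limit Theorem: the centered sum of $N$ independent copies of a square integrable random vector, divided by $\sqrt N$, converges in law to the centered gaussian vector with the same covariance. We also recall two facts about the binomial probabilities $B_n(j)=\binom nj p^jq^{n-j}$. The first is the de Moivre--Laplace formula \cite[Vol.~1, VII]{Feller},
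\be\label{dml}
\sqrt n\,B_n(j)\to\frac{e^{-s^2/(2pq)}}{\sqrt{2\pi pq}}
\qquad\text{when}\quad n\to\infty,\quad \frac{j-np}{\sqrt n}\to s\in\mathbb R.
\ee
The second is Hoeffding's inequality \cite{Hoeffding}: for $y\ge0$, the sum of $B_n(j)$ over $|j-np|\ge y\sqrt n$ is at most $2e^{-2y^2}$.

\subsection{Factorization of the rank distribution}

In one race each rank has variance $(n^2-1)/12$. The ranks are exchangeable and have a constant sum, so two of them have covariance $-(n+1)/12$. Hence, for fixed $n$ and $n_r\to\infty$, the vector $(\bar S_i)$ converges in law to a centered gaussian vector $Y$ with covariance $\delta_{ii'}-1/n$.

This matrix is the orthogonal projection on the hyperplane $y_1+\dots+y_n=0$, so $Y$ is the standard gaussian vector of that hyperplane. The area element being $\sqrt n\,dy_1\cdots dy_{n-1}$, the law of $Y$ is
\be\label{law}
\sqrt{2\pi n}\;g(y_1)\cdots g(y_n)\,dy_1\cdots dy_{n-1},\qquad
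y_n=-y_1-\dots-y_{n-1}.
\ee
Let $\bar n_t\to x$. Almost surely no $Y_i$ equals $x$, so $m$ converges in law to $1+\#\{i:Y_i<x\}$. We call this limiting distribution $P_n(m)$ and work with it for the rest of the section. Each $Y_i$ has variance $1-1/n$, whence
\be\label{mean}
\langle m\rangle=1+n\,\N\Big(x\sqrt{\tfrac{n}{n-1}}\Big).
\ee

Now cut the gaussian at $x$ into two probability densities,
\be
g_-(y)=\frac{g(y)}{p}\,\mathbf 1_{y<x},\qquad
g_+(y)=\frac{g(y)}{q}\,\mathbf 1_{y\ge x}.
\ee
To obtain $P_n(j+1)$, choose the $j$ coordinates which lie below $x$ and integrate (\ref{law}) with $j$ factors $g$ replaced by $pg_-$ and the others by $qg_+$. This integral is, by definition, a convolution evaluated at $0$:
\be\label{fact}
\boxed{\,P_n(j+1)=B_n(j)\,\sqrt{2\pi}\;h_{n,j},\qquad
h_{n,j}=\sqrt n\,\big(g_-^{*j}*g_+^{*(n-j)}\big)(0).\,}
\ee
In words, $h_{n,j}$ is the density at the origin of
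\[
T=\frac{X_1+\dots+X_n}{\sqrt n},
\]
where the $X_i$ are \emph{independent}, $j$ of them with density $g_-$ and $n-j$ with density $g_+$. The density of $T$ is continuous, being a convolution of at least two bounded densities.

\subsection{The density at the origin}

Since $g'(y)=-yg(y)$, the densities $g_-$ and $g_+$ have means $-g(x)/p$ and $g(x)/q$. Their mixture $pg_-+qg_+=g$ has second moment $1$, so their variances $\sigma_\pm^2$ satisfy
\be\label{v}
v:=p\sigma_-^2+q\sigma_+^2=1-\frac{g(x)^2}{p}-\frac{g(x)^2}{q}=\frac{\phi}{pq}.
\ee
In particular $\phi>0$.

The mean of $T$ is $-g(x)(j-np)/(pq\sqrt n)$. In the regime of (\ref{dml}) it tends to $a=-g(x)s/(pq)$, and the variance of $T$ tends to $v$. Let $\chi_\pm$ be the characteristic functions of $g_\pm$. The Central Limit Theorem, applied to each of the two groups of $X_i$, gives for the characteristic function of $T$
\be\label{psi}
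\psi(t)=\chi_-(t/\sqrt n)^j\,\chi_+(t/\sqrt n)^{n-j}\to e^{\ii at-vt^2/2}.
\ee

To integrate this limit we need one bound. The two functions
\[
\frac{t^2|\chi_\pm(t)|^2}{1-|\chi_\pm(t)|^2}
\]
are continuous for $t\ne0$, because a law with a density has $|\chi(t)|<1$ there. They tend to $1/\sigma_\pm^2$ at $0$. They are bounded at infinity, because an integration by parts gives $\chi_\pm(t)=O(1/|t|)$. So both are bounded by some $1/c$, which means that $|\chi_\pm(t)|^2\le(1+ct^2)^{-1}$. By Bernoulli's inequality, for all $n\ge2$ and $0\le j\le n$,
\be\label{dom}
|\psi(t)|\le\Big(1+\frac{ct^2}{n}\Big)^{-n/2}\le\frac1{1+ct^2/2}.
\ee
Fourier inversion therefore gives
\be\label{inv}
h_{n,j}=\frac1{2\pi}\int_{-\infty}^\infty\psi(t)\,dt.
\ee
By (\ref{dom}) and dominated convergence,
\be\label{h}
\sqrt{2\pi}\,h_{n,j}\le C,\qquad\qquad
\sqrt{2\pi}\,h_{n,j}\to\frac{e^{-a^2/(2v)}}{\sqrt v},
\ee
the bound holding for all $n\ge2$ and $j$, and the limit in the regime of (\ref{dml}).

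\subsection{The final rank and its fluctuations}

Insert (\ref{dml}) and (\ref{h}) in (\ref{fact}). Since $pqv=\phi$ and $\phi+g(x)^2=pq$,
\be
\sqrt n\,P_n(j+1)\to\frac1{\sqrt{2\pi pqv}}
\exp\Big[-\frac{s^2}{2pq}\Big(1+\frac{g(x)^2}{\phi}\Big)\Big]
=\frac{e^{-s^2/(2\phi)}}{\sqrt{2\pi\phi}}.
\ee
This holds along every sequence for which $(j-np)/\sqrt n$ has a finite limit $s$. By compactness, for each fixed $A$ and uniformly for $|m-np|\le A\sqrt n$,
\be\label{local}
P_n(m)=\frac{1+o(1)}{\sqrt{2\pi n\phi(x)}}
\exp\Big[-\frac{(m-n\N(x))^2}{2n\phi(x)}\Big].
\ee

All other ranks are controlled by the bound $P_n(j+1)\le CB_n(j)$. As $B_n$ decreases away from its mode, (\ref{dml}) shows that $\sqrt n\,P_n(m)$ is uniformly small outside the window when $A$ and $n$ are large. Thus the gaussian in (\ref{local}) approximates $P_n(m)$ within $o(n^{-1/2})$, uniformly over all $m$. Moreover, with $W=(m-1-np)/\sqrt n$, Hoeffding's inequality gives
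\be\label{tail}
\mathrm{Prob}(|W|\ge y)\le2Ce^{-2y^2}.
\ee
Summing (\ref{local}) over intervals shows that $W$ converges in law to a centered gaussian of variance $\phi$. By (\ref{tail}) all its moments converge as well. In particular
\be\label{curse}
\frac mn\to\N(x)\ \text{ in probability},\qquad
\frac{(\Delta m)^2}{n}\to\phi(x),
\ee
where $(\Delta m)^2$ is the variance of $m$. The first limit is the curse. For $x>0$ the average rank per race $n_t/n_r$ tends to the middle rank, while the final rank lies near $n\N(x)>n/2$.

It remains to recover the integral formula for finite $n$. Set
\[
w(k)=\frac1{\sqrt{2\pi}}\int_{-\infty}^x e^{-(y+\ii k)^2/2}\,dy.
\]
Expanding the square gives $p\chi_-(-k)=e^{-k^2/2}w(k)$, and then $pg_-+qg_+=g$ gives $q\chi_+(-k)=e^{-k^2/2}(1-w(k))$. With $t=-k\sqrt n$ in (\ref{inv}), equation (\ref{fact}) reads
\be\label{integral}
P_n(m)=\binom n{m-1}\sqrt{\frac n{2\pi}}\int_{-\infty}^\infty
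w(k)^{m-1}\big(1-w(k)\big)^{n-m+1}e^{-nk^2/2}\,dk.
\ee

We have proved the following statement, which contains equations (12), (14), (17), (19) and (21) of \cite{DOP}.

\medskip\noindent{\bf Theorem.} {\it Let the races be independent uniform permutations, and fix $x\in\mathbb R$.

\smallskip\noindent
i) For fixed $n\ge2$, when $n_r\to\infty$ and $\bar n_t\to x$, the distribution of the final rank converges to the distribution $P_n$ in (\ref{integral}), whose mean is (\ref{mean}).

\smallskip\noindent
ii) One has $\phi(x)>0$. When $n\to\infty$, $P_n$ obeys the gaussian law (\ref{local}), with relative error $o(1)$ uniformly on each window $|m-n\N(x)|\le A\sqrt n$ and absolute error $o(n^{-1/2})$ uniformly in $m$. It also obeys (\ref{tail}) and (\ref{curse}).}

\section{The case $n_r=2$}

This section is independent of the previous one. Let $2\le n_t\le n+1$, and put $d=n_t-2$ and $u=n-d$. Label the boats by their ranks in the first race, so that the second race is a uniform permutation $\pi$. Call an arrow $i\mapsto\pi(i)$ a hit if $i+\pi(i)<n_t$. Then $m-1$ is the number $K(\pi)$ of hits. For $l\ge0$ we count in two ways the permutations $\tau$ of $\{1,\dots,n+l\}$ which have no hit.

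First choose $\tau(1),\dots,\tau(d)$ in turn. The condition $\tau(i)\ge d+2-i$ allows $u+l+i-1$ values, of which $i-1$ are already taken. The remaining $u+l$ arrows are unrestricted. The count is $(u+l)^d(u+l)!$.

Next erase the $l$ numbers exceeding $n$ from the cycles of $\tau$, which leaves a permutation $\pi$ of $\{1,\dots,n\}$. Given $\pi$, specifying $\tau$ amounts to distributing the erased numbers into $n+1$ ordered lists. For each $i\le n$ one list holds the numbers met between $i$ and $\pi(i)$. The last list gives, in one-line notation, the permutation formed by the wholly erased cycles. An arrow with an end above $n$ is never a hit, so $\tau$ has no hit exactly when the lists on the $K(\pi)$ hits of $\pi$ are nonempty. Ordering the $l$ numbers and then cutting them into lists, we find $l!$ times the coefficient of $z^l$ in $z^{K(\pi)}(1-z)^{-n-1}$.

Equating the two counts gives
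\be\label{gen}
\sum_\pi z^{K(\pi)}=(1-z)^{n+1}\sum_{l\ge0}(u+l)^d\,\frac{(u+l)!}{l!}\,z^l,
\ee
and the coefficient of $z^j$ is equation (33) of \cite{DOP}:
\be
\mathrm{Prob}(m=j+1)=\frac1{n!}\sum_{k=0}^j(-1)^k\binom{n+1}k
(u+j-k)^d\,\frac{(u+j-k)!}{(j-k)!}.
\ee
The scores $n+2\le n_t\le2n+1$ follow by reversing both races, which replaces $(n_t,m)$ by $(2n+3-n_t,\,n+2-m)$.

Identity (\ref{gen}) is classical in the theory of Eulerian polynomials \cite{FS}, whose role in this problem is described in \cite{Ouvry}. Enlarging the board is the device of Goldman, Joichi and White \cite{GJW}, and inserting a single number is the recursion step of \cite{DOP}. Inserting $l$ numbers at once leaves no recursion to solve.

\section{Conclusions}

The gaussian law of the final rank follows from the identity (\ref{fact}), the variance computation (\ref{v}) and the single estimate (\ref{dom}).

The route of \cite{DOP} starts from (\ref{integral}), takes complex logarithms, locates a saddle point, expands in both the rank and $k$, and integrates over $k$. A proof along that route must also bound the remainder, control the integral away from the saddle, where $|w(k)|$ grows like $e^{k^2/2}/|k|$, show that $\phi>0$, and bound the tails in $m$ to reach the variance. Here there is no saddle point and no expansion to control. Positivity holds because $\phi/(pq)$ is an average of two variances, and the tails are bounded by those of a binomial distribution. Compared with the proofs of convergence in law, no approximation of the rank by a sum of independent terms is needed, nor any further argument to reach the individual probabilities.

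As in \cite{DOP}, the number of races goes to infinity before the number of boats, the rescaled score is fixed, and the boats are equally strong. We have not treated the simultaneous limit, which would require control of the gaussian approximation of the scores as their number grows.

\end{document}
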